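# Embed without Rounding: Removing Real Weights with Local Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based samplers draw uniformly from the solutions of hard constraints, so a weighted model must first be embedded into an unweighted one. We determine the cost of this step for models with strictly positive weights, when the new constraints must live on the original graph. On a connected bounded-degree graph with $n$ vertices and bounded factors, $\Theta(\log\log(n/\epsilon))$ bits per site are necessary and sufficient in the worst case for pointwise relative error $\epsilon\in[2^{-n},1/2]$. This is exponentially fewer than with one gadget per factor. On a square grid whose factors take values in a fixed finite set of reals, a constant number of bits gives an error exponentially small in the side length. Our main result concerns translation-invariant, finite-range models on $\mathbb Z^d$, where we allow no error: the measures of maximal entropy of one finite set of local constraints must project onto the invariant Gibbs measures. For $d=1$ this is possible if and only if the conditional odds of the model are algebraic. For $d\ge2$ it is possible if and only if they are limit computable. Moreover, for $d\ge2$ every such Gibbs measure, with arbitrary real weights, is the projection of some measure of maximal entropy.

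## 1 Introduction

Combinatorial search tools reason about hard constraints, while probabilistic models are specified by real weights. Universal hashing turns a search oracle into a uniform sampler of solutions [2]. To sample from a graphical model in this way, one adds auxiliary variables so that each configuration has a number of extensions proportional to its weight. Ermon, Gomes, Sabharwal and Selman [1] call this step *embedding* and build their PAWS sampler on it.

Known embeddings give up either locality or size. PAWS rounds the total weight to a geometric scale and imposes thresholds on it. Each threshold involves the whole model, so an Ising grid stops being a grid before any hash function is drawn. The reductions of Chakraborty et al. [3] and Dudek et al. [4] attach a separate gadget to each weight, and Chandran et al. [5] study how few clauses such a gadget needs. Gadgets preserve the graph, but each must approximate its weight by a fraction. Since the errors accumulate, this takes order $\log(n/\epsilon)$ bits per site in the worst case.

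The same question has been studied on infinite lattices, where the uniform distribution is replaced by a measure of maximal entropy. Following Burton and Steif [6], Häggström [7] represented Gibbs measures with rational Boltzmann weights by hard constraints; see also [8]. These constructions split symbols into whole numbers of copies, and so do not reach, for example, the Ising model with coupling $1$. Hochman and Meyerovitch [9] characterized the numbers that can be the *entropy* of a system of local constraints, but their theorem does not prescribe the distribution of the solutions.

We show that rounding each factor separately is unnecessary, and we find the limits of local embedding for positive weights. On any connected bounded-degree graph, the factors can share one reusable source of precision. For bounded factors this lowers the cost to $\Theta(\log\log(n/\epsilon))$ bits per site, which is optimal (Theorem 1). On a grid with a fixed finite set of weights, rounding errors can be carried away and settled in bulk, at constant cost. This is impossible on a strip (Theorem 2). Finally, we characterize the translation-invariant, finite-range models that a fixed set of local constraints reproduces with no error (Theorem 3). On a finite graph, zero error forces rational probabilities. On the line it requires exactly that the conditional odds be *algebraic*, and in two or more dimensions exactly that they be *limit computable*.

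## 2 Setup and Problem Definition

Throughout, $A$ is a finite set with at least two symbols, and logarithms and entropies are in base 2.

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and degrees at most $\Delta$. A *model on $G$* is a distribution on $A^V$ of the form

$$p(x)=\frac{w(x)}{Z},\qquad w(x)=\prod_{v\in V}\psi_v(x),$$

where $\psi_v(x)\in[1,W]$ depends only on the symbols at $v$ and its neighbors, and $W\ge2$. Any pairwise model with positive potentials has this form after rescaling.

**Definition 1.** A *local embedding with $q$ states* consists of a domain $D_v$ of size at most $q$ and a map $\pi_v:D_v\to A$ for each vertex, together with a set of allowed pairs in $D_u\times D_v$ for each edge. It uses $\log q$ *bits per site*. Let $N(x)$ be the number of solutions that project to $x$, and let $p'(x)\propto N(x)$. The embedding has *error $\epsilon$* if $e^{-\epsilon}\le p'(x)/p(x)\le e^{\epsilon}$ for all $x$.

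It is enough that $N(x)/w(x)$ vary by a factor of at most $e^\epsilon$.

We describe embeddings using variables on sites and edges and constraints of bounded range. Letting each site store copies of nearby variables restores the form above and multiplies the number of bits by a constant. Giving a site *multiplicity $m$* means adding a variable whose only constraint is to lie in $\{1,\dots,m\}$. Here $m$ may depend on nearby variables, and $m=0$ forbids their values.

A *lattice model* is a function $\varphi:A^{\mathbb Z^d}\to\mathbb R$ that depends only on a finite window $F$. We identify it with a vector in $\mathbb R^{A^F}$. Writing $\sigma^v$ for translation, the factor at $v$ is $2^{\varphi(\sigma^vx)}$. The *odds* of the model are the finitely many numbers

$$\rho(x,x')=2^{\sum_v(\varphi(\sigma^vx)-\varphi(\sigma^vx'))},\qquad x=x'\text{ away from the origin}.$$

They determine the conditional distribution on every finite set given its complement. Let $\mathcal G(\varphi)$ be the set of translation-invariant Gibbs measures, that is, the invariant measures with these conditional distributions.

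Write $\Lambda_L=\{1,\dots,L\}^d$, and let $h(\mu)=\lim L^{-d}H_\mu(x_{\Lambda_L})$ be the entropy per site. By the variational principle [10, Ch. 15], $\mathcal G(\varphi)$ is exactly the set of invariant measures that maximize $h(\mu)+\int\varphi\,d\mu$. The maximum is the *pressure* $P(\varphi)=\lim L^{-d}\log Z_L$, where $Z_L$ is the partition function of the factors contained in $\Lambda_L$.

**Definition 2.** A *constraint system* consists of a finite set $D$, a map $\pi:D\to A$, and a set of allowed pairs for each coordinate direction, such that the solution set $Y\subseteq D^{\mathbb Z^d}$ is nonempty. Thus $Y$ is a subshift of finite type. Let $\mathcal M(Y)$ be the set of invariant measures on $Y$ of maximal entropy. The system is an *exact embedding* of $\varphi$ if

$$\pi\,\mathcal M(Y)=\mathcal G(\varphi).$$

Constraints of bounded range are again allowed, since storing copies preserves entropy.

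We use three elementary facts, proved in the Appendix. The first says that $\mathcal M(Y)$ describes what a uniform sampler produces on large boxes. The second is a simple case of the relative variational principle [11].

**Lemma 1.** *Draw a uniform solution of the constraints inside $\Lambda_L$, and view it from a uniformly random site. Every limit point of the resulting laws, as $L\to\infty$, belongs to $\mathcal M(Y)$.*

**Lemma 2.** *Let $Y\subseteq D^{\mathbb Z^d}$ be closed and translation invariant. Let $N_L(x)$ count the restrictions to $\Lambda_L$ of points of $Y$ whose projection agrees with $x$ on $\Lambda_L$. Suppose that, uniformly in $x$,*

$$\log N_L(x)=\sum_{v\in\Lambda_L}\varphi(\sigma^vx)+o(L^d).\tag{1}$$

*Then the maximal entropy on $Y$ is $P(\varphi)$, and $\pi\mathcal M(Y)=\mathcal G(\varphi)$.*

**Lemma 3.** *Every lattice model $\varphi$ has the same odds as a lattice model $\varphi'$ for which every value of $2^{\varphi'}$ is one of those odds.*

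A real number is *limit computable* if it is the limit of a computable sequence of rationals. No rate of convergence is required.

## 3 Embedding by Share, Carry, and Select

The constructions have three ingredients. (1) Along a path, all factors **share** one real vector, which integer matrices reproduce up to the desired scalar. (2) On a grid, each site pays the integer part of its log-weight in free bits, and the rows and columns **carry** the remainder. (3) The digits of the weights become part of the solution, and maximizing entropy **selects** the right digits.

### 3.1 Share: One Vector for All Weights

Let $v_1,\dots,v_T$ be a walk, and let $M_t$ be a nonnegative integer matrix that depends on $x$ near $v_t$. The associated *chain* has states $i_0,\dots,i_T$. Site $v_t$ stores $i_{t-1}$ and $i_t$ and has multiplicity $(M_t)_{i_{t-1}i_t}$. For fixed $x,i_0,i_T$, the number of solutions is $(M_1\cdots M_T)_{i_0i_T}$. If the matrices have a common positive eigenvector, their eigenvalues act as weights.

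**Lemma 4.** *Let $B\ge1$ be an integer, $r_0=1$, and $r_i=1+2^{-i}$ for $1\le i\le B$. For every real $\lambda\ge1$ there is a nonnegative integer matrix $M(\lambda)$, with entries at most $2B\lambda$, such that coordinatewise*

$$(1-2^{-B})\,B\lambda\, r\le M(\lambda)\,r\le B\lambda\, r.$$

*Proof.* To define row $i$, put $t=B\lambda r_i\ge B$. For $1\le k\le B$, let $M_{ik}$ be the $k$-th binary digit of the fractional part of $t$. Put $M_{i0}=\lfloor t\rfloor-\sum_{k\ge1}M_{ik}$, which is nonnegative. Then

$$(Mr)_i=\lfloor t\rfloor+\sum_{k=1}^BM_{ik}2^{-k}\in[t-2^{-B},\,t].\qquad\square$$

A state of about $\log B$ bits thus supplies $B$ bits of precision, and the vector $r$ is returned almost unchanged for the next factor. Its role resembles that of an embezzling state in quantum information [12].

For algebraic weights the vector can be returned exactly. The proof uses an invariant cone, in the spirit of Lind's construction of integer matrices with a given Perron eigenvalue [13].

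**Lemma 5.** *Let $\lambda_1,\dots,\lambda_K$ be positive real algebraic numbers. There are $c>0$, a positive vector $r$, and matrices $M_k$ with positive integer entries such that $M_kr=c\lambda_kr$ for all $k$.*

*Proof.* Let $\mathbb K=\mathbb Q(\lambda_1,\dots,\lambda_K)\subset\mathbb R$ have degree $m$. It is dense in the algebra $\mathbb K\otimes_{\mathbb Q}\mathbb R$. This algebra splits as $\mathbb R\times\mathbb K'$, where the first coordinate $\iota$ extends the inclusion $\mathbb K\subset\mathbb R$. The element $e=(1,0)$ satisfies $ez=\iota(z)e$ for all $z$.

Choose a real basis $z_1,\dots,z_m$ with $\iota(z_i)>0$ whose open cone contains $e$. For instance, take $z_i=(1,z_i')$, where the $z_i'$ are the vertices of a simplex around $0$ in $\mathbb K'$. These conditions are open, so we may assume $z_i\in\mathbb K$.

Each $e\lambda_kz_i$ is a positive multiple of $e$. Hence, for $c\in\mathbb K$ close enough to $e$, we have $\iota(c)>0$ and every $c\lambda_kz_i$ lies in the open cone. Its coordinates in the basis are therefore positive rationals. Multiply $c$ by a common denominator, let these coordinates form row $i$ of $M_k$, and put $r_i=\iota(z_i)$. $\square$

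### 3.2 Carry: Paying for Real Weights in Whole Bits

Suppose each site $(a,b)$ of a planar grid holds an input $u(a,b)\in\{0,1\}$. We want every input equal to $1$ to contribute a factor $2^\theta$, where

$$\theta=\sum_{j\ge0}g_j4^{-j},\qquad g_0\in\mathbb Z_{\ge0},\quad g_j\in\{0,1,2,3\}\ \ (j\ge1).$$

Each such input creates a token of level $0$. Four tokens of level $j$ are exchanged for one of level $j+1$, and creating a token of level $j$ releases $g_j$ free bits. The difficulty is to route unboundedly many levels with bounded load, for every input. We do so by giving each level its own rows and columns.

Let $\operatorname{val}$ be the 2-adic valuation, and fix 2-adic integers $\alpha,\beta$. Column $a$ has *level* $\operatorname{val}(a+\alpha)$, and row $b$ has level $\operatorname{val}(b+\beta)$. On a finite grid we take $\alpha=\beta=0$. Lines of level $j$ recur with period $2^{j+1}$.

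Put $U(a,b)=u(a,b)+u(a,b+1)$ on rows of level $0$, and $U=0$ elsewhere. Each site receives a load $\ell_{\rm row}$ from the left and a load $\ell_{\rm col}$ from below, and applies Algorithm 1. We call the result a *carry network*.

---

**Algorithm 1** The rule at a site with row level $j$ and column level $j'$

1. $\ell_{\rm row}\leftarrow\ell_{\rm row}+U$; $\ \mathrm{pay}\leftarrow g_0U$
2. **if** $j'=j$ **then** $\ell_{\rm row}\leftarrow\ell_{\rm row}+\ell_{\rm col}$; $\ \ell_{\rm col}\leftarrow0$
3. **if** $j'=j+1$ **then** $k\leftarrow\lfloor\ell_{\rm row}/4\rfloor$; $\ \ell_{\rm row}\leftarrow\ell_{\rm row}-4k$; $\ \ell_{\rm col}\leftarrow\ell_{\rm col}+k$; $\ \mathrm{pay}\leftarrow\mathrm{pay}+g_{j'}k$
4. Send $\ell_{\rm row}$ to the right and $\ell_{\rm col}$ upward. Give the site multiplicity $2^{\mathrm{pay}}$.

---

The analysis is amortized. A token of level $j$ is still owed

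$$\tau_j=\sum_{i>j}g_i4^{j-i}\in[0,1]$$

bits.

**Lemma 6.** *Consider a rectangle in which all levels are finite.*

*(i) At every site, with primes marking the outgoing loads,*

$$\mathrm{pay}+\tau_j\ell'_{\rm row}+\tau_{j'}\ell'_{\rm col}=\theta U+\tau_j\ell_{\rm row}+\tau_{j'}\ell_{\rm col}.\tag{2}$$

*(ii) If the loads entering the rectangle are zero, then for every input all row loads are at most $11$ and all column loads are at most $4$.*

*Proof.* For (i), follow the quantity $\mathrm{pay}+\tau_j\ell_{\rm row}+\tau_{j'}\ell_{\rm col}$. Line 1 increases it by $(g_0+\tau_0)U=\theta U$. Line 2 moves tokens between lines of equal level and leaves it unchanged. Line 3 also leaves it unchanged, because $4\tau_j=g_{j+1}+\tau_{j+1}$.

For (ii), we show by induction on $j$ that columns of level $j$ carry at most $4$, and that rows of level $j$ never hold more than $11$. The latter implies $k\le2$ in Line 3.

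Columns of level $0$ carry nothing. A column of level $j\ge1$ is emptied at every row of level $j$. Between two such rows it crosses two rows of level $j-1$, each of which adds at most $2$.

A row of level $j$ executes Line 3 once every $2^{j+2}$ sites and keeps at most $3$ tokens afterwards. By the next execution it has gained at most $8$. For $j=0$ it gains at most $2$ at each of four sites, and for $j\ge1$ at most $4$ at each of two columns of level $j$. The initial segment of a line is no longer than a full period and obeys the same bounds. $\square$

When (2) is summed over a rectangle, all interior loads cancel. The number of free bits therefore equals $\theta\sum U$ up to a boundary term, for every input.

### 3.3 Select: Translation-Invariant Rules that Choose Their Weights

Algorithm 1 refers to levels and to infinitely many digits. In a constraint system, both must be supplied by the solution itself. We write the $j$-th digit on the columns of level $j$, an encoding taken from Hochman and Meyerovitch [9]. In their construction the digits release a fixed density of free bits. Here the carry network makes that density depend linearly on the pattern frequencies of an arbitrary configuration $x$.

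**Definition 3.** Fix a window $F$ and an integer $M$. A *program* is a sequence $s=(s_j)_{j\ge0}$ with

$$s_j=(j\bmod3,\ \mathbf 1[j=0],\ g_0,\ g_j),$$

where $g_0\in\{0,\dots,M\}^{A^F}$ and $g_j\in\{0,1,2,3\}^{A^F}$ for $j\ge1$. It describes the lattice model $\theta_s=\sum_jg_j4^{-j}\in\mathbb R^{A^F}$.

A set of sequences is *effectively closed* if an algorithm enumerates cylinders whose union is its complement. For a subshift, this means that it is defined by an enumerable list of forbidden words. We use the simulation theorem of Aubrun and Sablik [14], obtained independently by Durand, Romashchenko and Shen [15]. The zero-entropy form below is stated in [16, Theorem 2.9]; see also [17, Lemma 7] for encodings of the kind used here.

**Proposition 1.** *For every effectively closed subshift $X\subseteq\Sigma^{\mathbb Z}$ there are a two-dimensional subshift of finite type with $2^{o(L^2)}$ patterns on $\Lambda_L$ and a symbol-by-symbol map whose image is exactly the set of configurations $(a,b)\mapsto z_a$, $z\in X$.*

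**Lemma 7.** *Let $d\ge2$, let $\mathcal C$ be a nonempty effectively closed set of programs, and let $\mathcal C^*$ be the set of $s\in\mathcal C$ that maximize $P(\theta_s)$. There is a constraint system $Y$ such that:*

*(i) every ergodic measure in $\mathcal M(Y)$ projects into $\mathcal G(\theta_s)$ for some $s\in\mathcal C^*$;*

*(ii) for every $s\in\mathcal C^*$, every measure in $\mathcal G(\theta_s)$ is the projection of a measure in $\mathcal M(Y)$.*

The system runs one carry network for each pattern in $A^F$. The solutions with program $s$ then satisfy (1) for $\theta_s$, so their entropy is $P(\theta_s)$. The full proof is in the Appendix.

If $\varphi$ is not computable, the set of its programs is not effectively closed, so wrong digits cannot simply be forbidden. We instead charge them a small amount of entropy. Call a function $\kappa$ on $\{0,1\}^{\mathbb N}$ *lower semicomputable* if it is the increasing limit of a computable sequence of rational-valued functions, each depending on finitely many coordinates.

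**Lemma 8.** *Let $\xi^*\in\{0,1\}^{\mathbb N}$ be the coordinatewise limit of a computable sequence $\xi^0,\xi^1,\dots$. There is a lower semicomputable $\kappa:\{0,1\}^{\mathbb N}\to[0,1]$ whose unique minimizer is $\xi^*$.*

*Proof.* Let $c(i,t)$ be one plus the number of changes in $\xi^0_i,\dots,\xi^t_i$. For $b\in\{0,1\}$, let $m_i(b)=\sup\{c(i,t):\xi^t_i\ne b\}$, with $\sup\emptyset=0$. Define

$$\kappa(\xi)=\sum_{i\ge0}2^{-i-1}\bigl(1-2^{-m_i(\xi_i)}\bigr).$$

Truncating the ranges of $i$ and $t$ gives increasing computable approximations. If coordinate $i$ changes $m$ times in all, then $m_i(1-\xi_i^*)=m+1$, while $m_i(\xi^*_i)\le m$. Each term is thus uniquely minimized at $\xi_i^*$. $\square$

### 3.4 Main Results: The Cost of Removing Weights

**Theorem 1.** *Let $G$ be connected with $n\ge2$ vertices and degrees at most $\Delta$, and let $2^{-n}\le\epsilon\le1/2$. Every model on $G$ with factors in $[1,W]$ has a local embedding with error $\epsilon$ and*

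$$O\bigl(\log W+\log\log(n/\epsilon)\bigr)$$

*bits per site. On every such $G$, some product model with factors in $[1,W]$ requires $\Omega(\log W+\log\log(n/\epsilon))$ bits per site. The constants depend only on $|A|$ and $\Delta$.*

*Proof.* Let $B=\lceil\log(2n/\epsilon)\rceil\le3n$. Walk once around a spanning tree, and place on this walk a chain that starts in state $0$. Use the matrix $M(\psi_v(x))$ of Lemma 4 at the first visit to $v$, and the identity at later visits.

If the chain ends in state $i$, initialize a counter to any element of the set $\{0,i\}$, and continue around the tree for $B$ more steps. At each step, a positive counter decreases by one and a zero counter releases one free bit. This can be done in $2^B$ ways if $i=0$, and in $2^B+2^{B-i}$ ways otherwise. In both cases the number is $2^Br_i$. Numbering the vertices by first visit, Lemma 4 gives

$$N(x)=2^B\bigl(M(\psi_{v_1}(x))\cdots M(\psi_{v_n}(x))\,r\bigr)_0\in\bigl[(1-2^{-B})^n,\,1\bigr]\cdot2^BB^nw(x).$$

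Since $(1-2^{-B})^n\ge1-\epsilon/2\ge e^{-\epsilon}$, the error is at most $\epsilon$. The walk makes at most four rounds, so it visits each vertex $O(\Delta)$ times. Each visit stores $O(\log B+\log W)$ bits.

For the lower bound, fix $a\in A$ and consider the models $\psi_v=\exp(t_v\mathbf 1[x_v=a])$ with $t\in[0,\ln2]^n$. Suppose one embedding has error $\epsilon$ for both $t$ and $t'$. Then $p_t/p_{t'}\in[e^{-2\epsilon},e^{2\epsilon}]$. The ratio of the largest to the smallest value of this quotient is $\exp\|t-t'\|_1$, so $\|t-t'\|_1\le4\epsilon$. One embedding therefore serves a set of volume at most $(8\epsilon)^n/n!\le(8e\epsilon/n)^n$.

Up to renaming states, there are at most $(|A|+1)^{qn}2^{\Delta q^2n/2}$ embeddings with $q$ states. To serve every $t$ we need

$$(|A|+1)^q\,2^{\Delta q^2/2}\ge\frac{n\ln2}{8e\epsilon}.\tag{3}$$

As $q\ge2$, this gives $\log q=\Omega(\log\log(n/\epsilon))$.

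Finally, for $\psi_v=W^{\mathbf 1[x_v=a]}$, the bounds $1\le N(x)\le q^n$ give $q^n\ge e^{-2\epsilon}W^n$. Hence $q\ge\max(2,W/2)$. The larger of the two lower bounds is at least half their sum. $\square$

**Remark 1.** With one private gadget per site, $N(x)=\prod_vm_v(x_v)$ for integers $m_v\le q$. The left side of (3) then becomes $q^{|A|}$, which forces $\Omega(\log(n/\epsilon))$ bits per site. Sharing gives an exponential saving over every reduction of this form.

**Theorem 2.** *(a) Let $d\ge2$. Consider a model on the grid $\Lambda_L$ whose factors all take values in one set of $K$ real numbers from $[1,W]$. It has a local embedding with error $KL^{d-1}2^{12-L}$ and $O(K+\log W)$ bits per site. The constant depends only on $|A|$ and $d$.*

*(b) Fix integers $m,q\ge1$ and a transcendental $\lambda>1$. There is $\epsilon_0>0$ such that the binary model $\psi_v=\lambda^{x_v}$ on an $m\times L$ grid, with $L\ge q^{2m}+2$, has no local embedding with $q$ states and error below $\epsilon_0$.*

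*Proof.* (a) For each of the $K$ values $\lambda$, run a carry network with $\theta=\log\lambda$ and $u(v)=\mathbf 1[\psi_v(x)=\lambda]$ in every plane parallel to the first two axes. Take $\alpha=\beta=0$, zero entering loads, and $u=0$ outside the grid. Rows of level $0$ are the odd rows, so $\sum U=\sum u$. By Lemma 6(ii), the loads are bounded, and they are determined by $x$. Summing (2) over all sites and networks gives

$$\sum\mathrm{pay}+\sum_{\text{exits}}\tau\ell=\log w(x).$$

Here an *exit* is the far end of a row or column of one network, $\ell\le11$ is the load leaving it, and $\tau\le1$ is the amount owed per token on that line.

For each exit, copy $\ell$ to all $L$ sites of its line, and place one new bit at each of these sites. Require the resulting $L$-bit number to be less than $\lceil2^{L-11+\tau\ell}\rceil\le2^L$. A deterministic finite automaton running along the line performs the comparison, since each site needs only its own digit of the bound for each of the twelve values of $\ell$. This multiplies the number of solutions by $2^{L-11}2^{\tau\ell}(1+\delta)$, where $0\le\delta\le2^{11-L}$.

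There are $2KL^{d-1}$ exits, so $N(x)/w(x)$ varies by a factor of at most $\exp(KL^{d-1}2^{12-L})$. Each site stores $O(K)$ bits for loads and comparisons, and pays at most $2\log W+6K$ bits.

(b) Let $Q$ consist of $q^{2m}$ consecutive interior columns of height $m$. For each assignment of states to the two adjacent columns, count its extensions to $Q$ above each $x\in\{0,1\}^Q$. This gives at most $q^{2m}$ integer vectors, with entries at most $q^{|Q|}$. The marginal of $p'$ on $Q$ lies in their span, and only finitely many subspaces can arise in this way.

If arbitrarily small errors were possible, the vector $\gamma(\lambda)=(\lambda^{|x|})_{x\in\{0,1\}^Q}$ would lie in one of these rational subspaces, say $S$. Any rational linear form that vanishes on $S$, applied to $\gamma(t)$, is a rational polynomial in $t$ with root $\lambda$. It is therefore identically zero. So $S$ contains $\gamma(t)$ for all real $t$, and $\dim S\ge|Q|+1>q^{2m}$, a contradiction. $\square$

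The rules in Theorem 2(a) vary from site to site and depend on $L$. Our main theorem determines when one fixed set of rules suffices.

**Theorem 3.** *Let $\varphi$ be a lattice model on $\mathbb Z^d$, that is, a translation-invariant, finite-range model with finitely many symbols and positive weights.*

*(a) For $d=1$, $\varphi$ has an exact embedding if and only if its odds are algebraic. If they are not, then no measure of maximal entropy of any constraint system projects to its Gibbs measure.*

*(b) For $d\ge2$, $\varphi$ has an exact embedding if and only if its odds are limit computable.*

*(c) For $d\ge2$ and any $A$, window $F$ and bound $R$, there is a single constraint system $Y$ such that $\mathcal G(\varphi)\subseteq\pi\mathcal M(Y)$ for every $\varphi\in[-R,R]^{A^F}$.*

*Proof. Algebraic odds suffice in every dimension.* By Lemma 3, we may assume that the values $\lambda_k$ of $2^\varphi$ are algebraic. Place a chain on every line parallel to the first axis. At a site whose factor is $\lambda_k$, use the matrix $M_k$ of Lemma 5. All entries are positive, so every finite piece extends to a solution. Since $r$ is positive, the sum of the entries of $M_{k_1}\cdots M_{k_L}$ is within a constant factor of $c^L\prod_t\lambda_{k_t}$. Thus (1) holds for $\varphi+\log c$ with error $O(L^{d-1})$. Lemma 2 applies, and adding a constant does not change $\mathcal G$.

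*Necessity in (a).* In one dimension the Gibbs measure $\mu$ is unique and ergodic. If some $\nu\in\mathcal M(Y)$ projects to $\mu$, then so does almost every ergodic component of $\nu$, and these components also have maximal entropy. By Parry's theorem [18], such a component is the Markov chain built from the Perron eigenvalue and eigenvectors of an irreducible zero-one matrix. Its cylinder probabilities are algebraic, and hence so are those of $\mu$. The odds are ratios of cylinder probabilities of $\mu$.

*Necessity in (b).* Let $F'$ be a finite set containing the origin and all sites that share a factor with it. For every $\mu\in\mathcal G(\varphi)$, all cylinders have positive measure, and

$$\rho(x,x')=\mu[x_{F'}]\,/\,\mu[x'_{F'}].$$

Form the same ratio for the projection of the $L$-th law in Lemma 1, giving it the value $1$ if the denominator vanishes. It is a rational number computable from $L$. If the embedding is exact, every limit point of these projected laws lies in $\mathcal G(\varphi)$. By compactness, the ratios converge to $\rho(x,x')$.

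*Sufficiency in (b), and (c).* Take $R$ to be a positive integer. Interleaving binary expansions gives a computable surjection $\xi\mapsto\varphi_\xi$ from $\{0,1\}^{\mathbb N}$ onto $[-R,R]^{A^F}$. The pressure is computable on this cube, because tiling a large box by copies of $\Lambda_L$ shows that $|P-L^{-d}\log Z_L|=O(R/L)$, with a constant depending only on $F$ and $d$.

Fix an integer $M_0\ge2R+\log|A|+1$, and put $M=M_0+2R$. For $t\in[0,1]$ define

$$\theta(\xi,t)=\varphi_\xi+\bigl(M_0-P(\varphi_\xi)-t\bigr)\mathbf 1.$$

Since $|P(\varphi_\xi)-\log|A||\le R$, this vector lies in $[0,M]^{A^F}$ and is described by some program. Moreover,

$$\mathcal G(\theta(\xi,t))=\mathcal G(\varphi_\xi),\qquad P(\theta(\xi,t))=M_0-t.\tag{4}$$

Given a lower semicomputable $\kappa$ with values in $[0,1]$, let

$$\mathcal C=\{s:\ \theta_s=\theta(\xi,t)\text{ for some }\xi\text{ and some }t\in[\kappa(\xi),1]\}.$$

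This set is effectively closed. Indeed, write $t$ in binary. If a triple $(s,\xi,t)$ has $\theta_s\ne\theta(\xi,t)$ or $t<\kappa(\xi)$, then a finite computation on finitely many digits certifies it. If $s\notin\mathcal C$, compactness gives finitely many certificates that cover all $(\xi,t)$ and use only a finite prefix of $s$. Such finite covers can be enumerated.

Apply Lemma 7 to $\mathcal C$. With $\kappa=0$, equation (4) shows that the programs of every $\theta(\xi,0)$ lie in $\mathcal C^*$. Lemma 7(ii) now gives (c).

For (b), Lemma 3 lets us assume that the values of $\varphi$ are limit computable. Choose $R\ge\|\varphi\|_\infty$. Then $\varphi=\varphi_{\xi^*}$ for a sequence $\xi^*$ as in Lemma 8. This is because a dyadic rational has a computable binary expansion, while for any other number each binary digit of its approximations eventually stabilizes. Use the function $\kappa$ of that lemma. By (4), $\mathcal C^*$ consists exactly of the programs of $\theta(\xi^*,\kappa(\xi^*))$, whose Gibbs measures are those of $\varphi$.

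Lemma 7(ii) gives $\mathcal G(\varphi)\subseteq\pi\mathcal M(Y)$. Conversely, every measure in $\mathcal M(Y)$ is a mixture of ergodic measures in $\mathcal M(Y)$. These project into $\mathcal G(\varphi)$ by Lemma 7(i), and $\mathcal G(\varphi)$ is closed under mixtures. $\square$

**Corollary 4.** *Let $d\ge2$, and let $\varphi$ be a lattice model with limit computable odds and a unique invariant Gibbs measure $\mu$. There is a fixed constraint system such that a uniform solution on $\Lambda_L$, projected by $\pi$ and viewed from a random site, converges in law to $\mu$.*

*Proof.* Combine Theorem 3(b) with Lemma 1. $\square$

**Remark 2.** The finite embeddings can be passed to any uniform sampler, such as the exact one of [2] or the parity-based one in [1]. A sampler within a factor $\gamma$ of uniform then yields samples within a factor $\gamma e^\epsilon$ of $p$ at every configuration. No MAP query is needed, and no low-weight configuration is discarded. The hash constraints themselves remain global, and we make no claim about solver running time.

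## 4 Ising Grid Models

We apply the results to the models used as benchmarks in [1]. These have spins $x_i=\pm1$ on a square grid with $n=L^2$ sites, and weight $\exp(\sum_if_ix_i+\sum_{ij}J_{ij}x_ix_j)$.

**Random real parameters.** Let the couplings be bounded by a constant, and let the fields be independent and uniform on $[-f,f]$ for a fixed $f>0$. For $2^{-n}\le\epsilon\le1/2$, Theorem 1 gives an embedding with $O(\log\log(n/\epsilon))$ bits per site. This is optimal for almost all instances. With the couplings fixed, one embedding serves a set of fields of $\ell_1$-diameter at most $2\epsilon$. The counting argument behind (3) then bounds the probability that any $q$-state embedding has error $\epsilon$ by

$$\left(3^q\,2^{2q^2}\cdot\frac{2e\epsilon}{fn}\right)^{n}.$$

This tends to zero when $q\le\frac12\sqrt{\log(n/\epsilon)}$.

**Finitely many parameter values.** For homogeneous models, and for $\pm J$ spin glasses in a uniform field, Theorem 2(a) gives error $O(L2^{-L})$ with a number of bits per site independent of $L$. This holds for all real $J$ and $f$.

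**The infinite lattice.** In the homogeneous model the odds are $\exp(\pm(2f+2Jk))$ for $k\in\{-2d,-2d+2,\dots,2d\}$. In the plane, an exact embedding therefore exists if and only if $J$ and $f$ are limit computable. On the line, one exists if and only if $e^J$ and $e^f$ are algebraic. The model with $J=1$ and $f=0$ thus has an exact embedding in the plane and none on the line. At the planar critical point $e^{2J}=1+\sqrt2$, $f=0$, the odds are algebraic, so the chains of Lemma 5 already suffice.

## 5 Conclusions

We studied how a positively weighted model can be turned into a uniform one without changing its graph. With bounded factors and degrees, arbitrary weights cost $\Theta(\log\log(n/\epsilon))$ bits per site. A fixed finite set of weights costs only a constant on grids of dimension at least two. On the infinite lattice, exact embeddability is an arithmetic property of the odds in one dimension and a computability property in higher dimensions.

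The systems built for Theorem 3(b) and (c) have large alphabets and a rigid hierarchical structure, and we prove no rate of convergence in Corollary 4. We also do not claim that the projection is one-to-one on measures of maximal entropy. It remains open whether transcendental odds can be realized by a system in which any two sufficiently separated partial solutions can be joined, as they can in the algebraic construction.

## A Appendix: Proofs

We first recall a standard averaging argument [19]. Let $\nu_L$ be probability measures on $D^{\mathbb Z^d}$, and put $\bar\nu_L=L^{-d}\sum_{v\in\Lambda_L}\sigma^v\nu_L$. If $\bar\nu_L\to\nu$ along a subsequence, then $\nu$ is invariant, and along that subsequence

$$h(\nu)\ge\limsup L^{-d}H_{\nu_L}(y_{\Lambda_L}).\tag{5}$$

To see this, partition $\Lambda_L$ into translates of $Q_k=\{0,\dots,k-1\}^d$ and $O(kL^{d-1})$ leftover sites. Average over the $k^d$ offsets of the partition. Subadditivity and concavity of entropy give

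$$L^{-d}H_{\nu_L}(y_{\Lambda_L})\le k^{-d}H_{\bar\nu_L}(y_{Q_k})+O(k/L).$$

Now let $L\to\infty$ and then $k\to\infty$.

*Proof of Lemma 1.* Let $S_L$ be the set of solutions inside $\Lambda_L$. Let $\nu_L$ be uniform on $S_L$, with a fixed symbol placed outside the box. The laws in the lemma are the $\bar\nu_L$. Under $\bar\nu_L$, any given constraint fails with probability $O(1/L)$, so every limit point $\nu$ is supported on $Y$. Any invariant $\nu'$ on $Y$ satisfies $H_{\nu'}(y_{\Lambda_L})\le\log|S_L|$. Hence $h(\nu)\ge h(\nu')$ by (5). $\square$

*Proof of Lemma 2.* Let $\nu$ be invariant on $Y$, and let $\mu=\pi\nu$. Then

$$H_\nu(y_{\Lambda_L})\le H_\mu(x_{\Lambda_L})+\mathbb E_\mu\log N_L(x),$$

so (1) gives $h(\nu)\le h(\mu)+\int\varphi\,d\mu$.

Conversely, let $\mu$ be any invariant measure on $A^{\mathbb Z^d}$. Draw $x$ from $\mu$, choose one of the $N_L(x)$ patterns uniformly, and extend it to a point of $Y$ by a fixed rule. The resulting law $\nu_L$ attains equality in the display. A limit point $\nu$ of $\bar\nu_L$ is supported on $Y$. It projects to $\mu$, because every window contained in $\Lambda_L$ has the correct projected law. By (5), $h(\nu)\ge h(\mu)+\int\varphi\,d\mu$.

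Thus the largest entropy of an invariant measure projecting to $\mu$ is exactly $h(\mu)+\int\varphi\,d\mu$. Both claims follow from the variational principle. $\square$

*Proof of Lemma 3.* Fix $o\in A$. Let $x^{\ge}$ be $x$ with every site lexicographically before the origin reset to $o$. Let $x^{>}$ be the same with the origin reset too. The function $\varphi'(x)=\log\rho(x^{\ge},x^{>})$ depends on a finite window.

Suppose $x$ differs from the constant configuration $\mathbf o$ at finitely many sites. Resetting these sites in lexicographic order gives the telescoping identity

$$\sum_v\varphi'(\sigma^vx)=\sum_v\bigl(\varphi(\sigma^vx)-\varphi(\mathbf o)\bigr).$$

So the odds of $\varphi$ and $\varphi'$ agree on such configurations. Since odds depend on finitely many sites, they agree everywhere. $\square$

*Proof of Lemma 7.* We first take $d=2$.

**Step 1: writing the program.** Let $X_{\mathcal C}$ be the set of two-sided sequences $z$ over the program alphabet for which some 2-adic integer $\alpha$ and some $s\in\mathcal C$ satisfy

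$$z_a=s_{\operatorname{val}(a+\alpha)}\quad\text{whenever }a+\alpha\ne0.$$

If a triple $(z,\alpha,s)$ fails these conditions, a finite computation on finitely many of its digits certifies the failure. By compactness in $(\alpha,s)$, the set $X_{\mathcal C}$ is effectively closed. It is also shift invariant.

The sequence $z$ determines $\alpha$. Indeed, if $\operatorname{val}(\alpha-\alpha')=i<\infty$, choose $a$ with $\operatorname{val}(a+\alpha)=i+1$. Then $\operatorname{val}(a+\alpha')=i$, so $\alpha$ and $\alpha'$ prescribe different first components for $z_a$. Hence $z$ also determines $s$. The map $z\mapsto s$ is shift invariant, and it is continuous because its graph is compact.

Let $X_0$ be the analogous subshift that records only $(j\bmod3,\mathbf 1[j=0])$. Use Proposition 1 to create six layers. One displays a sequence of $X_{\mathcal C}$ as a function of $a$. The other five display sequences of $X_0$ as functions of $b$ and of $a+kb$, for $k\in\{\pm1,\pm2\}$. Each of these linear forms is the first coordinate in some integer basis of $\mathbb Z^2$. A change of basis preserves finite type and zero entropy, so the proposition applies to each. Together, the layers have $2^{o(L^2)}$ patterns on $\Lambda_L$.

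Call the offsets of the layers $\alpha,\beta,\gamma_k$, and call their first components at a site $t_{\rm col},t_{\rm row},t_k\in\mathbb Z/3$.

**Step 2: aligning the layers.** At every site and for each $k$, require that

$$t_{\rm col},\qquad t_{\rm row}+\operatorname{val}(k),\qquad t_k\qquad\text{are not all distinct.}\tag{6}$$

This forces $\gamma_k=\alpha+k\beta$. Otherwise, let $i=\operatorname{val}(\gamma_k-\alpha-k\beta)$, and choose a site with $\operatorname{val}(a+\alpha)=i+1$ and $\operatorname{val}(k(b+\beta))=i+2$. There $\operatorname{val}(a+kb+\gamma_k)=i$, which contradicts (6).

Call a site *regular* if none of the six numbers $a+\alpha$, $b+\beta$, $a+kb+\gamma_k$ is zero. The other sites lie on at most six lines, so $\Lambda_L$ contains at most $6L$ of them.

For almost every $(\alpha,\beta)$, with $\gamma_k=\alpha+k\beta$, all sites are regular. Condition (6) then holds, since among two nonzero 2-adic integers and their nonzero sum, two have the same valuation. Thus every $s\in\mathcal C$ occurs in a configuration of the layers with all sites regular.

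**Step 3: recognizing the crossings.** We claim that at a regular site, for $k\in\{1,2\}$, the column level equals the row level plus $\operatorname{val}(k)$ if and only if

$$t_{\rm col}=t_{\rm row}+\operatorname{val}(k)\quad\text{and}\quad t_{\rm col}+1\in\{t_k,t_{-k}\}.\tag{7}$$

Put $a'=a+\alpha$ and $b'=k(b+\beta)$. If both have valuation $i$, then one of $a'\pm b'$ has valuation exactly $i+1$, so (7) holds. If their valuations differ, then both $a'+b'$ and $a'-b'$ have the smaller valuation. In that case the first half of (7) implies $t_k=t_{-k}=t_{\rm col}$, and the second half fails.

So (7) with $k=1$ is the test in Line 2 of Algorithm 1, and with $k=2$ it is the test in Line 3. The row layer identifies the rows of level $0$, and the column layer supplies $g_0$ and $g_{j'}$. Algorithm 1 has become a translation-invariant local rule. At irregular sites we apply the same rule to whatever labels are present.

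**Step 4: the system.** A point of $Y$ consists of an arbitrary $x\in A^{\mathbb Z^2}$, the six layers subject to (6), and one carry network for each $\eta\in A^F$. The network for $\eta$ has input $u(v)=\mathbf 1[(\sigma^vx)_F=\eta]$ and uses coordinate $\eta$ of the digits. Its row loads must lie in $\{0,\dots,11\}$ and its column loads in $\{0,\dots,4\}$. Payments are then bounded, so $Y$ has a finite alphabet and constraints of bounded range. The map $\pi$ returns $x$.

Let $Y_s$ be the closed invariant set of points with program $s$. These sets partition $Y$.

**Step 5: counting.** Take any point of $Y_s$, and set $\tau_\infty=0$ for a line of infinite level. Equation (2) holds at regular sites and fails by at most a constant at the others. The boundary loads are bounded, and $\sum_{\Lambda_L}U=\sum_{\Lambda_L}u+O(L)$. Summing over $\Lambda_L$ and over the networks gives

$$\sum_{\Lambda_L}\mathrm{pay}=\sum_{v\in\Lambda_L}\theta_s(\sigma^vx)+O(L),\tag{8}$$

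uniformly over $Y_s$.

Fix $x$ on $\Lambda_L$. There are $2^{o(L^2)}$ choices for the six layers. There are $2^{O(L)}$ choices for the entering loads and for the symbols of $x$ within bounded distance outside the box. These choices determine all loads and payments in the box, and they change the right side of (8) by only $O(L)$. The remaining freedom lies in the multiplicities. This proves the upper bound in (1) for $Y_s$ and $\theta_s$.

For the lower bound, fix $x$ and choose layers with program $s$ and all sites regular. Run the networks with zero entering loads on squares that exhaust the plane. By Lemma 6(ii) the loads stay in range, so a subsequence converges to valid loads on all of $\mathbb Z^2$. Every choice of the multiplicity variables then gives a point of $Y_s$, and (8) gives the lower bound in (1).

For $d>2$, require the six layers to be constant along the additional axes, and run separate networks in every parallel plane. The layers still have $2^{o(L^2)}$ patterns, and the boundary terms become $O(L^{d-1})$. So (1) holds again.

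**Step 6: conclusion.** By Lemma 2, the maximal entropy on $Y_s$ is $P(\theta_s)$, and $\pi\mathcal M(Y_s)=\mathcal G(\theta_s)$. The program is an invariant function of the point, so every ergodic measure on $Y$ is supported on a single $Y_s$. The entropy of an invariant measure is the average of the entropies of its ergodic components. Hence the maximal entropy on $Y$ is $\max_{s\in\mathcal C}P(\theta_s)$, which is attained because $\mathcal C$ is compact and $P$ is continuous.

It follows that every ergodic member of $\mathcal M(Y)$ lies in $\mathcal M(Y_s)$ for some $s\in\mathcal C^*$, and that $\mathcal M(Y_s)\subseteq\mathcal M(Y)$ for every $s\in\mathcal C^*$. Projecting by $\pi$ gives (i) and (ii). $\square$
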